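# Partially Lazy Learners and the Minimax Dynamic Regret of Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax dynamic regret of adversarial linear bandits on bounded convex domains, up to a logarithmic factor. For comparators of path length at most $P$, the known bounds were of order $\sqrt{TP}$ from below and $T^{2/3}P^{1/3}$ from above. We show that $\tilde{\mathcal O}(\sqrt T+T^{3/5}P^{2/5})$ is attainable on every convex body, and that this rate is optimal already on the disc. The bounds also match in the dimension and the inradius of the domain. Our algorithm adapts the partial laziness of Mhaisen and Iosifidis (2026). Every point of the domain anchors a lazy learner whose state is pruned to a fixed size, and exponential weights chooses among the anchors. Pruning lets each learner follow small movements of the comparator, and laziness makes the weights log-concave in the anchor.

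## 1 INTRODUCTION

This paper concerns *adversarial linear bandits* in changing environments. Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. Let $\mathcal K_\rho$ be the family of compact convex sets $\mathcal X\subseteq\mathcal B$ that contain a ball of radius $\rho$, with any center. An adversary fixes $g_1,\dots,g_T\in\mathcal B$ in advance. In round $t$, the learner plays $x_t\in\mathcal X$ and observes only its loss $\langle g_t,x_t\rangle$.

Performance is measured by the *dynamic regret* against a fixed sequence $u_1,\dots,u_T\in\mathcal X$ of *path length* $P_T$:
$$
\mathcal R_T\doteq\mathbb E\sum_{t=1}^T\langle g_t,x_t-u_t\rangle,\qquad P_T\doteq\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.
$$
We seek $\mathcal R^\star(\mathcal X,P)$, the smallest regret that a learner can guarantee for all losses and all comparators with $P_T\le P$. Throughout, $g_{s:t}\doteq\sum_{j=s}^t g_j$ and $\ell\doteq\log(4T)$.

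**Two rates.** With full information, the optimal rate is $\sqrt{T(1+P)}$ (Zhang et al., 2018). The square-root dependence on $P$ persists with two queries per round (Zhao et al., 2021), and with one query when the domain is all of $\mathbb R^d$ (Jacobsen et al., 2026). With one query on a general bounded domain, the best earlier guarantee we know is $\tilde{\mathcal O}(\sqrt T+T^{2/3}P^{1/3})$ (Liu et al., 2025). Bandit feedback costs nothing in the exponent of static regret for linear losses, so one might expect the same of dynamic regret. We show that neither rate is the right one.

**Limits of switching comparators.** The exponent $2/3$ comes from freezing the comparator until it has traveled a distance $r$. The frozen sequence has about $P/r$ switches, which cost $\sqrt{TP/r}$, and the ignored movement costs $rT$. A better learner must profit from movements shorter than $r$ without paying for a switch each time.

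**Partial laziness.** Mhaisen and Iosifidis (2026) study full-information learning with movement costs. Their $k$-lazyGD accumulates gradients from an anchor and periodically prunes the accumulated state. The price it pays per unit of comparator movement is governed by the size of that state.

We apply this principle locally. A learner confined to distance $r$ from its anchor, with regularization $\sigma$, needs a state of size only $\sigma r$. Since losses are linear, exploration at rate $\gamma$ gives all anchors a common gradient estimate with variance about $1/\gamma$. The anchor itself has to change only $P/r$ times. Ignoring $d$, $\rho$ and logarithms, the total cost is
$$
\gamma T+\Big(\sigma rP+\frac{T}{\sigma\gamma}\Big)+\sqrt{TP/r}.
$$
These terms balance at $r=\sqrt\gamma$, $\sigma=\gamma^{-2}$ and $\gamma=(P/T)^{2/5}$.

**Contributions.** Define
$$
\Psi\doteq\min\Big\{T,\ d\sqrt T+\min\big\{(d^2P/\rho)^{2/5}T^{3/5},\ (d^2P)^{1/3}T^{2/3}\big\}\Big\}.
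$$
Our main result, Theorems 2 and 5, is that for all $d\ge2$, $T\ge1$, $P\ge0$ and $0<\rho\le1/4$,
$$
\frac{c\,\Psi}{\sqrt\ell}\ \le\ \sup_{\mathcal X\in\mathcal K_\rho}\mathcal R^\star(\mathcal X,P)\ \le\ 13\sqrt\ell\,\Psi,
$$
where $c>0$ is an absolute constant. Every fixed body therefore admits the exponent $3/5$. The exponent $2/3$ is needed only when $\rho\lesssim(d^2P/T)^{1/6}$. For example, when $d,\rho$ are fixed and $P=\sqrt T$, the earlier bounds were $T^{3/4}$ and $T^{5/6}$, and the answer is $T^{4/5}$.

We also settle the centered ball, where the dimension costs less. By Theorems 2 and 6, $\mathcal R^\star(\mathcal B,P)$ is within a factor $\mathcal O(\sqrt\ell)$ of
$$
\Psi_{\mathcal B}\doteq\min\big\{T,\ \sqrt{dT}+(dP)^{2/5}T^{3/5}\big\}.
$$

## 2 $\lambda$-lazyGD AS AN FTRL INSTANCE

The local learner is Follow the Regularized Leader (FTRL) on a pruned cumulative loss. Fix a starting round $s$, an anchor $y\in\mathcal X$, a radius $r>0$, a regularization $\sigma>0$, and a *state cap* $\lambda\ge\sigma r$. Let $\mathcal X_y\doteq\{x\in\mathcal X:\|x-y\|\le r\}$.

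Given arbitrary vectors $\hat g_s,\hat g_{s+1},\dots$, define functions on $\mathcal X_y$ by $W_s\equiv0$ and
$$
W_{t+1}(x)\doteq\min_{x'\in\mathcal X_y}\big\{W_t(x')+\langle\hat g_t,x'\rangle+\lambda\|x-x'\|\big\}.\tag{1}
$$
In round $t\ge s$, the learner proposes
$$
z_t\doteq\operatorname*{argmin}_{x\in\mathcal X_y}\Big\{W_t(x)+\frac\sigma2\|x-y\|^2\Big\}.\tag{2}
$$
Let $V_t$ be the minimum value in (2), so $V_s=0$. We write $z_{s,t}(y)$ and $V_{s,t}(y)$ when the start and the anchor matter.

For $\lambda=\infty$, the update is the projection of $y-\hat g_{s:t-1}/\sigma$ onto $\mathcal X_y$. This is one phase of $k$-lazyGD anchored at $y$. For finite $\lambda$, step (1) prunes the cumulative loss to its largest $\lambda$-Lipschitz minorant.

**Theorem 1.** *For every $t\ge s$, the following hold.*

*(a) $V_{t+1}\ge V_t+\langle\hat g_t,z_t\rangle-\|\hat g_t\|^2/(2\sigma)$.*

*(b) For all $u_s,\dots,u_t\in\mathcal X_y$,*
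$$
V_{t+1}\le\sum_{j=s}^t\langle\hat g_j,u_j\rangle+\lambda\sum_{j=s}^{t-1}\|u_{j+1}-u_j\|+\frac{\sigma r^2}2 .
$$

*(c) The function $y\mapsto V_{s,t}(y)$ is convex on $\mathcal X$.*

*Proof.* Unrolling (1) gives
$$
V_t=\min_{v_s,\dots,v_t\in\mathcal X_y}\Big\{\sum_{j=s}^{t-1}\big(\langle\hat g_j,v_j\rangle+\lambda\|v_{j+1}-v_j\|\big)+\frac\sigma2\|v_t-y\|^2\Big\}.\tag{3}
$$
For (b), evaluate the expression for $V_{t+1}$ at $v_j=u_j$ and $v_{t+1}=u_t$. For (c), the objective and the constraints in (3) are jointly convex in $(y,v_s,\dots,v_t)$, and partial minimization preserves convexity. For the same reason $W_t$ is convex, so the objective in (2) is $\sigma$-strongly convex.

For (a), the regularizer is $\sigma r$-Lipschitz on $\mathcal X_y$. Since $\lambda\ge\sigma r$,
$$
\lambda\|x-x'\|+\frac\sigma2\|x-y\|^2\ge\frac\sigma2\|x'-y\|^2\qquad(x,x'\in\mathcal X_y).
$$
Thus pruning does not lower the regularized minimum. Using this and then strong convexity,
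$$
\begin{aligned}
V_{t+1}&\ge\min_{x'\in\mathcal X_y}\Big\{W_t(x')+\frac\sigma2\|x'-y\|^2+\langle\hat g_t,x'\rangle\Big\}\\
&\ge V_t+\min_{x'\in\mathbb R^d}\Big\{\frac\sigma2\|x'-z_t\|^2+\langle\hat g_t,x'\rangle\Big\}.
\end{aligned}
$$
The last minimum equals $\langle\hat g_t,z_t\rangle-\|\hat g_t\|^2/(2\sigma)$. ∎

**Remarks.** Parts (a) and (b) charge $\lambda$ per unit of movement, and they are all that the regret analysis needs. Projected gradient descent on $\mathcal X_y$ has a comparable guarantee. We prune the whole cumulative loss in order to obtain (c). The sets $\mathcal X_y$ vary continuously with $y$, so $z_{s,t}$ and $V_{s,t}$ are continuous by the maximum theorem, and the integrals below are well defined.

## 3 A LOWER BOUND FOR LINEAR BANDITS

On a curved boundary, missing the optimum by a distance $\varepsilon$ costs about $\varepsilon^2$ per round. Locating it to that accuracy costs about $\varepsilon^{-2}$ in exploration. The adversary below moves the optimum by about $\varepsilon$ once every $\varepsilon^{-4}$ rounds, which makes the two options equally expensive.

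**Theorem 2.** *There is an absolute constant $c>0$ such that:*

*(i) for every $0<\rho\le1/4$, some ellipsoid $\mathcal X\in\mathcal K_\rho$ has $\mathcal R^\star(\mathcal X,P)\ge c\Psi/\sqrt\ell$;*

*(ii) $\mathcal R^\star(\mathcal B,P)\ge c\Psi_{\mathcal B}/\sqrt\ell$.*

*Proof.* Let $m\doteq d-1$ and write vectors as $x=(x^0,x')\in\mathbb R\times\mathbb R^m$. Define
$$
\begin{aligned}
\text{(i)}\quad&\psi_1=\min\{1,d/\sqrt T\},&\psi_2&=\min\big\{1,(d^2P/(\rho T))^{2/5},(d^2P/T)^{1/3}\big\},\\
\text{(ii)}\quad&\psi_1=\min\{1,\sqrt{d/T}\},&\psi_2&=\min\big\{1,(dP/T)^{2/5}\big\}.
\end{aligned}
$$
Put $\psi\doteq\max\{\psi_1,\psi_2\}$, $\tau\doteq1/(32\sqrt\ell)$ and $\varepsilon\doteq\sqrt{\tau\psi}/4\le1/4$. Since $2\psi T$ is at least $\Psi$ in case (i) and at least $\Psi_{\mathcal B}$ in case (ii), it suffices to force regret $T\varepsilon^2/128$.

*Domain.* Let $\mathcal X\doteq\{b+Da:a\in\mathcal B\}$, where
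$$
\begin{aligned}
\text{(i)}\quad&\bar\rho=\max\{\rho,\varepsilon\},&b&=(\tfrac34,0),&D&=\operatorname{diag}(\tfrac14,\bar\rho,\dots,\bar\rho),&n&=m^2,\\
\text{(ii)}\quad&\bar\rho=1,&b&=0,&D&=I,&n&=m.
\end{aligned}
$$
In case (i), $\mathcal X\in\mathcal K_\rho$ and every $x\in\mathcal X$ has $x^0\ge1/2$. We write the actions as $x_t=b+Da_t$.

*Losses.* Split time into phases of length
$$
k\doteq\lfloor n\tau^2/\varepsilon^4\rfloor=\lfloor256n/\psi^2\rfloor\ge128n/\psi^2,
$$
the last one possibly shorter. For each phase draw an independent uniform $\zeta\in\{\pm1\}^m$, and set
$$
a^\star\doteq\big(\sqrt{1-\varepsilon^2},\ \varepsilon\zeta/\sqrt m\big),\qquad u\doteq b+Da^\star,\qquad\theta\doteq-\tfrac18D^{-1}a^\star .
$$
Then $\|\theta\|\le5/8$. During the phase, the comparator is $u$ and the loss is $g_t=\theta+\xi_t$. The $\xi_t$ are independent centered Gaussians with covariance $\tau^2\operatorname{diag}(1,1/m,\dots,1/m)$; we truncate them at the end. For $x=b+Da\in\mathcal X$,
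$$
\langle\theta,x-u\rangle=\tfrac18\big(1-\langle a^\star,a\rangle\big)\ge\tfrac1{16}\|a-a^\star\|^2.\tag{4}
$$

*Path length.* If $\psi=\psi_1$, then $\psi^2\le4n/T$, so there is one phase and $P_T=0$. If $\psi=\psi_2$, then $\varepsilon\le\sqrt\psi$ and the definition of $\psi_2$ give $\bar\rho\varepsilon\psi^2\le4nP/T$. Each phase boundary moves $u$ by at most $2\bar\rho\varepsilon$. Hence
$$
P_T\le\frac{2\bar\rho\varepsilon T}k\le\frac{\bar\rho\varepsilon\psi^2T}{64n}\le P .
$$

*Information in one phase.* Fix a phase of length $k'\le k$, and let $E\doteq\mathbb E\sum_t\|a_t-a^\star\|^2$, summed over this phase. Let $\mathbb P_\zeta$ be the law of the history through its end, given its sign vector. Let $\zeta^{(i)}$ be $\zeta$ with sign $i$ flipped.

The feedback at $x$ is Gaussian with variance $\tau^2v(x)$, where $v(x)\doteq(x^0)^2+\|x'\|^2/m$. Flipping sign $i$ shifts its mean by $\varepsilon|a'_i|/(4\sqrt m)$. The one-round Kullback–Leibler divergence, averaged over $i$, is therefore
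$$
\frac{\varepsilon^2\|a'\|^2}{32m^2\tau^2v(x)},
$$
read as zero when $x=0$. Moreover,
$$
\frac{\|a'\|^2}{v(x)}\le\frac{8m^2}{n}\big(\|a-a^\star\|^2+\varepsilon^2\big).
$$
If $x^0\ge1/2$, this follows from $v(x)\ge1/4$ and $\|a'\|^2\le2\|a-a^\star\|^2+2\varepsilon^2$. Otherwise we are in case (ii), the left side is at most $m$, and $\|a-a^\star\|^2\ge(\sqrt{15}/4-1/2)^2\ge1/8$.

By the chain rule, the average $K$ of $\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta^{(i)}})$ over $\zeta$ and $i$ satisfies
$$
K\le\frac{\varepsilon^2(E+k'\varepsilon^2)}{4n\tau^2}.\tag{5}
$$

*Regret in one phase.* Whenever $\zeta_ia'_{t,i}\le0$, coordinate $i$ contributes at least $\varepsilon^2/m$ to $\|a_t-a^\star\|^2$. The probabilities of this sign error under $\zeta$ and under $\zeta^{(i)}$ sum to at least $1-\mathrm{TV}(\mathbb P_\zeta,\mathbb P_{\zeta^{(i)}})$. The inequalities of Pinsker and Jensen give
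$$
E\ge\frac{k'\varepsilon^2}2\big(1-\sqrt{K/2}\big).
$$
If $E\le k'\varepsilon^2$, then (5) and the choice of $k$ give $K\le1/2$. So $E\ge k'\varepsilon^2/4$ in all cases. Summing over phases and using (4),
$$
\mathbb E\sum_{t=1}^T\langle\theta_t,x_t-u_t\rangle\ge T\varepsilon^2/64,\tag{6}
$$
where $\theta_t$ is the mean loss in round $t$.

*Truncation.* Replace $\xi_t$ by zero whenever $\|\xi_t\|>1/4$, so that $g_t\in\mathcal B$. By symmetry the noise remains centered, and the expected regret is still the left side of (6), evaluated in the truncated process.

The variable $\|\xi_t\|/\tau$ is a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt2$. Since $1/(4\tau)-\sqrt2\ge6\sqrt\ell$, each round is truncated with probability at most $(4T)^{-18}$. The sum in (6) lies in $[0,T/4]$. Truncation thus changes its expectation by at most $T^2(4T)^{-18}\le\tau/2048\le T\varepsilon^2/128$, where we used $\psi T\ge1$. Some realization of the losses and the comparator therefore forces regret $T\varepsilon^2/128$. ∎

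**Remarks.** Part (ii) rules out the full-information rate on a domain that does not depend on $T$ or $P$. We next show that no body in $\mathcal K_\rho$ is harder than the ellipsoids of part (i), up to a logarithmic factor.

## 4 ANALYSIS OF LazyBand

**Exploration.** Fix $\mathcal X\in\mathcal K_\rho$, and let $\mu$ be the uniform distribution on it. By the theorem of Kiefer and Wolfowitz (1960), some distribution on $\mathcal X$ has a second-moment matrix $M_0$ with $x^\top M_0^{-1}x\le d$ for all $x\in\mathcal X$. Mix it equally with the uniform distribution on the $2d$ points $o\pm\rho e_i$, where $o$ is the center of the inscribed ball. The mixture $\nu$ has a second-moment matrix $M$ with
$$
M\succeq\frac{\rho^2}{2d}I,\qquad x^\top M^{-1}x\le2d\quad(x\in\mathcal X).\tag{7}
$$

**Algorithm (LazyBand).** The inputs are $\gamma\in(0,1/2]$ and the parameters $r,\sigma,\lambda$ of Section 2. Set $\eta\doteq\gamma/(2d)$, and let $\mathbb E_t$ denote expectation given the past. In round $t$:

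1. For $s\le t$ and $y\in\mathcal X$, set $w_t(s,y)\doteq\exp\big(\eta(c_{s:t-1}-V_{s,t}(y))\big)$. Let $Z_t\doteq\sum_{s\le t}\int w_t(s,y)\,d\mu(y)$, and let $q_t$ be the distribution with density $w_t/Z_t$.
2. With probability $1-\gamma$, draw $(s,y)\sim q_t$ and play $x_t=z_{s,t}(y)$. Otherwise play $x_t\sim\nu$.
3. With $\Sigma_t\doteq\mathbb E_t[x_tx_t^\top]$, send $\hat g_t\doteq\Sigma_t^{-1}x_t\langle g_t,x_t\rangle$ to all local learners.
4. Writing $z=z_{s,t}(y)$, set
$$
c_t\doteq\mathbb E_{q_t}\big[\langle\hat g_t,z\rangle-\eta\langle\hat g_t,z\rangle^2\big]-\frac{\|\hat g_t\|^2}{2\sigma}.
$$

For very thin domains we use a *frozen mode*, with $z_{s,t}(y)=y$, $V_{s,t}(y)=\langle\hat g_{s:t-1},y\rangle$ and $1/\sigma=0$. Theorem 1(a) then holds with equality.

### 4.1 Estimator Variance

**Proposition 3.** *We have $\mathbb E_t\hat g_t=g_t$ and $\eta|\langle\hat g_t,x\rangle|\le1$ for all $x\in\mathcal X$. Moreover,*
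$$
\mathbb E_t\langle g_t,x_t\rangle\le\mathbb E_tc_t+3\gamma+\frac{d^2}{\sigma\gamma\rho^2}.
$$

*Proof.* Unbiasedness follows from the definition of $\Sigma_t$. Since $\Sigma_t\succeq\gamma M$ and $|\langle g_t,x_t\rangle|\le1$, Cauchy–Schwarz and (7) give $|\langle\hat g_t,x\rangle|\le2d/\gamma=1/\eta$.

Let $Q_t\doteq\mathbb E_{q_t}[zz^\top]$, so that $\Sigma_t\succeq Q_t/2$. Then
$$
\mathbb E_t\mathbb E_{q_t}\langle\hat g_t,z\rangle^2\le\operatorname{tr}(\Sigma_t^{-1}Q_t)\le2d,\qquad
\mathbb E_t\|\hat g_t\|^2\le\operatorname{tr}\Sigma_t^{-1}\le\frac{2d^2}{\gamma\rho^2}.
$$
Finally, $\mathbb E_t\langle g_t,x_t\rangle\le\mathbb E_{q_t}\langle g_t,z\rangle+2\gamma$. Combine these bounds with the definition of $c_t$ and $2\eta d=\gamma$. ∎

### 4.2 Anchor Selection

**Proposition 4.** *For every interval $[s,t]\subseteq[1,T]$ and every $Y\subseteq\mathcal X$ with $\mu(Y)>0$,*
$$
c_{s:t}\le\frac1{\mu(Y)}\int_YV_{s,t+1}\,d\mu+\frac1\eta\log\frac T{\mu(Y)}.
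$$

*Proof.* Apply Theorem 1(a), then $e^{-a}\le1-a+a^2$ for $|a|\le1$, and then $1+a\le e^a$:
$$
\sum_{j\le t}\int w_{t+1}(j,y)\,d\mu(y)\le Z_t\,e^{\eta c_t+\eta\|\hat g_t\|^2/(2\sigma)}\,\mathbb E_{q_t}e^{-\eta\langle\hat g_t,z\rangle}\le Z_t .
$$
The learners that start in a given round have total weight one, so $Z_t\le t$ by induction. In particular,
$$
\int_Y\exp\big(\eta(c_{s:t}-V_{s,t+1})\big)\,d\mu\le T.
$$
Divide by $\mu(Y)$ and apply Jensen's inequality. ∎

### 4.3 Regret Analysis

We will twice *cut the comparator at scale $h$*. This means partitioning $[1,T]$ from left to right into maximal intervals within which the path length is at most $h$. Every interval but the last, together with its outgoing step, has path length greater than $h$. There are thus at most $1+P_T/h$ intervals.

**Theorem 5.** *Let $T^{-1/2}\le\gamma\le1/2$ and $\delta\doteq\max\{\rho\sqrt\gamma,\gamma\}$. If $\rho\ge\sqrt\gamma$, run LazyBand with*
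$$
r=\delta,\qquad\sigma=\frac{d^2}{\gamma^2\rho^2},\qquad\lambda=\sigma r .
$$
*Otherwise run it in frozen mode. For all losses and comparators,*
$$
\mathcal R_T\le4\gamma T+\frac{3d^2\ell}\gamma\Big(1+\frac{2P_T}\delta\Big).\tag{8}
$$
*Consequently, $\mathcal R^\star(\mathcal X,P)\le13\sqrt\ell\,\Psi$ for every $\mathcal X\in\mathcal K_\rho$.*

*Proof.* Cut the comparator at scale $\delta/2$. This gives at most $N\doteq1+2P_T/\delta$ intervals. For one such interval $[s,t]$, take
$$
Y\doteq u_s+\tfrac\delta4(\mathcal X-u_s)\subseteq\mathcal X .
$$
Then $\mu(Y)=(\delta/4)^d$, and $\|y-u_j\|\le\delta$ for all $y\in Y$ and $j\in[s,t]$. Since $\delta\ge T^{-1/2}$ and $d\ge2$, we have $\log(T/\mu(Y))\le d\ell$. The last term in Proposition 4 is therefore at most $2d^2\ell/\gamma$.

**Case 1:** $\rho\ge\sqrt\gamma$. For every $y\in Y$, the comparator stays in $\mathcal X_y$ during $[s,t]$, so Theorem 1(b) applies. Summing Proposition 4 over the intervals gives
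$$
c_{1:T}\le\sum_{j=1}^T\langle\hat g_j,u_j\rangle+\lambda P_T+N\Big(\frac{\sigma r^2}2+\frac{2d^2\ell}\gamma\Big).
$$
Here $\sigma r^2=d^2/\gamma$ and $\lambda P_T\le N\sigma r^2/2$. Hence the terms after the sum total at most $3Nd^2\ell/\gamma$. Take expectations and apply Proposition 3, whose last term equals $\gamma$. This gives (8).

**Case 2:** $\rho<\sqrt\gamma$. Now $V_{s,t+1}$ is linear, and its average over $Y$ is $\langle\hat g_{s:t},\bar y\rangle$, where $\bar y$ is the centroid of $Y$. The point $\bar y$ is deterministic and lies within $\delta=\gamma$ of each $u_j$ in the interval. Thus
$$
\mathbb E\,c_{1:T}\le\sum_{j=1}^T\langle g_j,u_j\rangle+\gamma T+\frac{2Nd^2\ell}\gamma .
$$
Proposition 3 with $1/\sigma=0$ again gives (8).

For the final claim, choose
$$
\gamma=\max\Big\{\sqrt{\tfrac{d^2\ell}T},\ \min\Big\{\big(\tfrac{d^2\ell P}{\rho T}\big)^{2/5},\big(\tfrac{d^2\ell P}T\big)^{1/3}\Big\}\Big\}.
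$$
Then $\gamma^2T\ge d^2\ell$ and $\gamma^2\delta T\ge d^2\ell P$. If $\gamma\le1/2$, the bound (8) is at most $13\gamma T$. If $\gamma>1/2$, so is the trivial bound $2T$. Hence $\mathcal R^\star\le\min\{2T,13\gamma T\}\le13\sqrt\ell\,\Psi$. ∎

**Remarks.** By Theorem 1(c), $q_t$ is a mixture of $t$ log-concave distributions on $\mathcal X$. Each log-density, and each proposal, is computed by the convex program (3) in at most $td$ variables. The algorithm therefore needs no discretization of $\mathcal X$. Its primitives are convex minimization and log-concave sampling and integration, which our analysis treats as exact.

## 5 THE OPTIMAL RATE ON THE CENTERED BALL

On $\mathcal B$, the factor $d^2$ can be replaced by $d$. The reason is the stability of lazy iterates on a ball, emphasized by Mhaisen and Iosifidis (2026): the larger the state, the less a new gradient moves the iterate. This offsets the growth of the estimator's variance near the boundary.

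**Theorem 6.** $\mathcal R^\star(\mathcal B,P)\le40\sqrt\ell\,\Psi_{\mathcal B}$.

The proof uses two lemmas. The first recovers the switching rate of Luo et al. (2022). We prove it because we need a single learner whose bound is linear in the number of pieces.

**Lemma 7.** *For $T^{-1/2}\le\gamma\le1$, some learner on $\mathcal B$ has regret at most $3\gamma T+6d\ell S/\gamma$ against every comparator with $S$ constant pieces, for all $S$.*

*Proof.* Let $\varphi(\theta)\doteq\max_{\|x\|<1}\{\langle\theta,x\rangle+\log(1-\|x\|^2)\}$, so that $\nabla\varphi(\theta)$ is the lazy iterate at state $\theta$. The Hessian of $-\log(1-\|x\|^2)$ is at least $I/(1-\|x\|^2)$. By conjugacy,
$$
\nabla^2\varphi(\theta)\preceq\big(1-\|\nabla\varphi(\theta)\|^2\big)I.\tag{9}
$$

Set $\eta=\gamma/(4d)$ and $\theta_{s,t}=-\eta\hat g_{s:t-1}$. Give each start $s\le t$ the weight $\exp(\varphi(\theta_{s,t})+\eta c_{s:t-1})$, and let $q_t$ be the normalized weights. Put
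$$
\bar z_t\doteq\mathbb E_{q_t}\nabla\varphi(\theta_{s,t}),\qquad\beta_t\doteq1-(1-\gamma)\|\bar z_t\|.
$$
With probability $1-\beta_t$, play $\bar z_t/\|\bar z_t\|$ and set $\hat g_t=0$. Otherwise play a uniform $x_t\in\{\pm e_1,\dots,\pm e_d\}$ and set $\hat g_t=d\langle g_t,x_t\rangle x_t/\beta_t$. Define
$$
c_t\doteq\langle\hat g_t,\bar z_t\rangle-\eta(1-\|\bar z_t\|^2)\|\hat g_t\|^2 .
$$
We have $\mathbb E_tx_t=(1-\gamma)\bar z_t$, $\mathbb E_t\hat g_t=g_t$ and $\mathbb E_t\|\hat g_t\|^2\le d/\beta_t$. Since $\beta_t\ge\max\{\gamma,1-\|\bar z_t\|\}$,
$$
\|\eta\hat g_t\|\le\tfrac14,\qquad\mathbb E_t\langle g_t,x_t\rangle\le\mathbb E_tc_t+\tfrac32\gamma.\tag{10}
$$

Let $F(v)\doteq\log\mathbb E_{q_t}\exp(\varphi(\theta_{s,t}+v)-\varphi(\theta_{s,t}))$. Its gradient is the mean of the iterates $z=\nabla\varphi(\theta_{s,t}+v)$ under the tilted weights. Its Hessian is their covariance plus the mean of $\nabla^2\varphi$. The covariance is at most $(\mathbb E\|z\|^2-\|\nabla F\|^2)I$, so (9) gives
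$$
0\preceq\nabla^2F\preceq(1-\|\nabla F\|^2)I .
$$
It follows that $h(\alpha)\doteq1-\|\nabla F(\alpha v)\|^2$ satisfies $|h'|\le2\|v\|h$. For $\|v\|\le1/4$, we get $h\le2h(0)$ on $[0,1]$. Taylor's theorem then gives
$$
F(v)\le\langle\bar z_t,v\rangle+(1-\|\bar z_t\|^2)\|v\|^2 .
$$
Hence $F(-\eta\hat g_t)+\eta c_t\le0$, and the total weight of the existing starts does not increase. Each new start has weight one, so $\varphi(\theta_{s,t+1})+\eta c_{s:t}\le\log T$.

For $u\in\mathcal B$, we have $\varphi(\theta)\ge(1-\gamma)\langle\theta,u\rangle+\log\gamma$. Therefore
$$
c_{s:t}\le(1-\gamma)\langle\hat g_{s:t},u\rangle+\frac{\log(T/\gamma)}\eta\le(1-\gamma)\langle\hat g_{s:t},u\rangle+\frac{6d\ell}\gamma .
$$
Take expectations, use (10), and sum over the pieces. ∎

**Lemma 8.** *For every path $u_1,\dots,u_T\in\mathcal B$ and every $0<r\le1$, there is a random path $v_1,\dots,v_T\in\mathcal B$ with $\mathbb Ev_t=u_t/\sqrt{1+r^2}$. Its expected number of constant pieces is at most $3(1+P_T/r)$.*

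*Proof.* Cut the path at scale $r$, and consider an interval starting at $s$. Choose a unit vector $e$ with $u_s=\|u_s\|e$. On the interval, write $u_t=\alpha_te+p_t$ with $p_t\perp e$, so that $p_s=0$.

Draw $U$ uniformly from $[-1,1]$. Set $A_t=1$ if $\alpha_t\ge U$, and $A_t=-1$ otherwise. Then $\mathbb EA_t=\alpha_t$, and the expected number of changes of $A_t$ is $\frac12\sum_j|\alpha_{j+1}-\alpha_j|\le r/2$.

Next select at most one step $j$ of the interval, choosing $j$ with probability $\|p_{j+1}-p_j\|/r$. These probabilities sum to at most one. Set
$$
B_t=r\,\frac{p_{j+1}-p_j}{\|p_{j+1}-p_j\|}\,\mathbf 1\{t>j\},
$$
or $B_t\equiv0$ if no step is selected. Then $\mathbb EB_t=p_t$, and $B_t$ changes at most once.

Since $B_t\perp e$, the point $v_t\doteq(A_te+B_t)/\sqrt{1+r^2}$ lies in $\mathcal B$. It has the required mean, and each interval contributes at most $2+r/2\le3$ pieces in expectation. ∎

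*Proof of Theorem 6.* Apply Lemma 7 to each realization of the path in Lemma 8, with $r=\sqrt\gamma$, and average. The losses are linear and $\|\mathbb Ev_t-u_t\|\le\gamma/2$, so
$$
\mathcal R_T\le\tfrac72\gamma T+\frac{18d\ell}\gamma+\frac{18d\ell P}{\gamma^{3/2}}.
$$
For $\gamma=\max\{\sqrt{d\ell/T},(d\ell P/T)^{2/5}\}$, this is at most $40\gamma T$. The trivial bound $2T$ covers the case $\gamma>1$ and the minimum with $T$. ∎

**Remarks.** Lemma 8 does not extend to general bodies. Take the square $[0,1/2]^2$ and cut off a corner by imposing $x^1+x^2\ge h$. If a random point has mean within $h/10$ of $(h,0)$, then $x^2<h/2$ with probability at least $4/5$. The symmetric statement holds at $(0,h)$, and no feasible point has both coordinates below $h/2$. Rounding to accuracy $h/10$ thus forces a switch with probability at least $3/5$ each time the comparator crosses this short edge. The local learners of Section 2 follow such movements without a change of anchor.

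## 6 RELATED WORK

**Dynamic regret with bandit feedback.** Zhao et al. (2021) obtained path-length bounds of order $T^{3/4}$ in the horizon for convex losses with one query. The closest work is Liu et al. (2025). They prove the $T^{2/3}P^{1/3}$ upper bound for convex losses, and a $T^{3/5}P^{2/5}$ lower bound that uses strongly convex losses and noisy feedback. Theorem 2 obtains the latter exponent with linear losses, and Theorem 5 attains it.

Luo et al. (2022) give $\tilde{\mathcal O}(\sqrt{dST})$ regret against $S$ switches on $\ell_p$ balls with $1<p\le2$. Jacobsen et al. (2026) treat unconstrained linear bandits, where no boundary restricts exploration. The stochastic literature (Cheung et al., 2019) measures the variation of the loss parameter, which is unrestricted here.

**Static linear bandits.** The least-squares estimator and its use with exponential weights follow Dani et al. (2007) and Bubeck et al. (2012). The sampling rule of Lemma 7 also comes from the latter. Each phase of our lower bound adapts the arguments of Rusmevichientong and Tsitsiklis (2010) and Shamir (2015). Shamir observed that translating the ball raises the static rate from $\sqrt{dT}$ to $d\sqrt T$.

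**Laziness and pruning.** Jacobsen and Cutkosky (2022) showed that fully lazy updates can have linear dynamic regret. Mhaisen and Iosifidis (2025, 2026) restored tracking by pruning the state, and we take anchored accumulation with a bounded state from them. Recursion (1) is the work function of metrical task systems (Borodin et al., 1992), which Abernethy et al. (2010) combined with regularization.

**Other ingredients.** Mixing over starting times follows Hazan and Seshadhri (2009). Using exponential weights at a coarse scale and gradient methods at finer scales appears in the chaining algorithm of Gaillard and Gerchinovitz (2015). The sampling of one increment in Lemma 8 is a form of Maurey's empirical method.

## 7 CONCLUSION

In fixed dimension, every convex body admits dynamic regret $\tilde{\mathcal O}(\sqrt T+T^{3/5}P^{2/5})$ for linear bandits, and the ball shows that this cannot be improved in general. The upper bound comes from mixing partially lazy learners over their anchors. Our guarantees hold in expectation against oblivious adversaries, and their tuning uses the budget $P$. We do not address an unknown budget or the exact logarithmic factor.
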